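\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\S}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{A totally asynchronous actor-critic algorithm with an exact convergence rate and application to network routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an on-policy actor-critic algorithm, built on the square-root descent direction of Prashanth, Prasad, Bhatnagar and Chandra, that converges almost surely to the optimum at every state it updates infinitely often. It needs no irreducibility, time-scale separation or forced exploration, and it allows countably many states and unbounded delays. We find the rate at which each suboptimal action is abandoned, including the constant. The critic carries one safeguard, and we identify the sharp step-size threshold beyond which it cannot be removed.
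\end{abstract}

\section{Introduction}
Consider a Markov decision process (MDP) with a countable state space $\S$, a finite action space $\A$ and a discount factor $\beta\in(0,1]$. Action $a$ in state $s$ produces a random reward with mean $r(s,a)$ and a next state with law $p(\cdot|s,a)$. Any mass missing from $p$ goes to a terminal state, where all value functions are zero. The task is to learn from samples a randomized policy $\pi$ that attains
\[
v^*(s)=\sup_\pi v^\pi(s),\qquad v^\pi(s)=\E_\pi\Big[\sum_n\beta^nr(s_n,a_n)\,\Big|\,s_0=s\Big].
\]

Prashanth et al.\ \cite{ppbc} pair a temporal-difference (TD) critic, with step-size $c$, and an actor that adds $b\sqrt{\pi(s,a)}\,g$ to $\pi(s,a)$, where $g$ is the TD error. Their main theorem asserts almost sure (a.s.) convergence to the optimal policies when $\S$ is finite, $\beta<1$, every policy induces an irreducible chain, and $b=o(c)$. They perturb the policy periodically to avoid non-optimal equilibria, and they give no rate.

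We keep this actor increment, choose a particular projection, and bound the critic from below by a running average of its own targets. Theorem \ref{thm:main} then removes the perturbation and all four hypotheses, provided the Bellman equation determines $v^*$. States may be updated in an adversarial order and from outdated values. The theorem also gives the exact last-iterate law
\begin{equation}\label{eq:law}
\pi_n(s,a)\sim\frac{4}{\Delta(s,a)^2B_n(s)^2}\quad\text{a.s.},
\end{equation}
where $\Delta(s,a)>0$ is the optimality gap and $B_n(s)$ is the accumulated actor step-size at $s$. Theorem \ref{thm:irr} proves \eqref{eq:law} for the plain TD critic in the setting of \cite{ppbc}. Theorem \ref{thm:sharp} determines when the plain critic tolerates every update order.

For Q-learning, convergence under total asynchrony is classical \cite{tsi}, as is on-policy convergence with prescribed exploration \cite{sjls}. Actor-critic methods face the obstacle, found by Williams and Baird \cite{wb}, that asynchronous policy iteration can cycle. The asynchronous analyses in \cite{kb,bbg} assume finitely many states, positive update frequencies and separated time-scales. The closest a.s.\ rate we know is that of Singh, Borkar and Moulines \cite{sbm}. They obtain a value gap $O(n^{-1}\log n)$ for finite, uniformly recurrent chains, measured against the best policy in a constrained class. In the irreducible case, \eqref{eq:law} gives $n^{-1}\log^{1+\epsilon}n$ against the true optimum.

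Hamza and Chen \cite{hc} (off-policy, with one irreducible policy) and Ju and Lan \cite{jl} (with an exploring optimal policy) prove sample complexity $\tilde O(\epsilon^{-2})$ for finite MDPs. Those bounds are non-asymptotic, whereas ours are asymptotic and pathwise. We know of no earlier actor-critic result that gives either the law \eqref{eq:law} or global convergence under the hypotheses of Theorem \ref{thm:main}.

\section{The Optimization Problem}
Write $Q_v(s,a)=r(s,a)+\beta\sum_yp(y|s,a)v(y)$ and $Tv(s)=\max_aQ_v(s,a)$. The problem posed in \cite{ppbc} minimizes $\sum_{s,a}\pi(s,a)\,(v(s)-Q_v(s,a))$ subject to
\begin{equation}\label{eq:con}
Q_v(s,a)\le v(s)\qquad\text{for all }s,a.
\end{equation}
The slack of this constraint at the optimum is the gap $\Delta(s,a)=v^*(s)-Q_{v^*}(s,a)$. Our analysis rests on showing that $\pi_n(s,a)^{-1/2}$ is, after scaling, the slack in a time average of \eqref{eq:con}.

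Suppose that bounds $v_-\le v_+$ are known, and let $[x]_s$ be the point of $[v_-(s),v_+(s)]$ nearest to $x$. We make one assumption on the MDP.
\begin{description}
\item[(A1)] For each $(s,a)$, the reward and the values of $v_\pm$ at the next state have finite second moments. Also $v_-\le v^*=Tv^*\le v_+$, and $v^*$ is the only fixed point of $\hat Tv(s):=[Tv(s)]_s$.
\end{description}
By the \emph{bounded discounted case} we mean $\beta<1$, rewards in $[-R,R]$ and $v_\pm=\pm R/(1-\beta)$. There (A1) always holds, because $\hat T$ is a contraction, and the clipping in the algorithm below is never active. Assumption (A1) also accommodates unbounded rewards when $T$ contracts a weighted supremum norm, and undiscounted shortest paths (Section \ref{sec:routing}).

\section{Descent direction}
For a positive vector $y\in\mathbb R^\A$, define
\[
\Gamma(y)(a)=\big(y(a)^{-1/2}+\lambda\big)^{-2},
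\]
where $\lambda>-\min_ay(a)^{-1/2}$ is the unique number that makes $\Gamma(y)$ a probability vector. This is the Bregman projection for the $1/2$-Tsallis entropy.

One actor step from a positive probability vector $\pi$ is as follows. Draw $\hat a\sim\pi$, observe $g$, put $z=bg/\sqrt{\pi(\hat a)}$, and set
\begin{equation}\label{eq:step}
\pi'=\Gamma\big(\pi+b\sqrt{\pi(\hat a)}\,g\,e_{\hat a}\big)\ \text{ if }|z|\le\tfrac12,\qquad\pi'=\pi\ \text{ otherwise}.
\end{equation}
Here $e_a$ is a unit vector. Let $\phi(z)=(1+z)^{-1/2}-1$ for $|z|\le\frac12$ and $\phi(z)=0$ otherwise. In the variables $u=\pi^{-1/2}$ the step reads
\begin{equation}\label{eq:dual}
u'(a)=u(a)+D(a)+\lambda,\qquad D(a)=\one\{\hat a=a\}\,u(a)\phi(z),
\end{equation}
with $\lambda=0$ for a skipped step. Put $X(\pi)=\sum_a\sqrt{\pi(a)}$ and $\omega(a)=\pi(a)^{3/2}/\sum_{a'}\pi(a')^{3/2}$.

\begin{proposition}\label{prop}
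Suppose $\E[g\mid\hat a=a]=\bar g(a)$ and $\E[g^2\mid\hat a=a]\le\sigma^2$. With constants that depend only on $|\A|$ and $\sigma$:
\begin{enumerate}
\item[(i)] $\E z^2\le|\A|\sigma^2b^2$ and $|\lambda|+\|\pi'-\pi\|_1\le C|z|$;
\item[(ii)] $|\E D(a)+b\bar g(a)/2|\le\sigma^2b^2u(a)$ and $\E D(a)^2\le\sigma^2b^2u(a)^2$;
\item[(iii)] $\lambda=bg/2-X(\pi')+X(\pi)+O(z^2)$;
\item[(iv)] $\E[\pi'(a)-\pi(a)]=b\,\pi(a)^{3/2}\big(\bar g(a)-\langle\omega,\bar g\rangle\big)+O(b^2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The sampling probability cancels the factor $1/\pi(a)$ in $z^2$, so
\begin{equation}\label{eq:cancel}
\E[z^2\one\{\hat a=a\}]\le\sigma^2b^2.
\end{equation}
Suppose the step is taken, and let $y$ be the argument of $\Gamma$ in \eqref{eq:step}. All coordinates of $\pi'-y$ have the same sign, so $\|\pi'-y\|_1=\|y-\pi\|_1=\pi(\hat a)|z|$. The smaller of the vectors $y$ and $\pi'$ has total mass at least $1/2$. Hence both are at least $1/(2|\A|)$ at some $a$. Since $\lambda=\pi'(a)^{-1/2}-y(a)^{-1/2}$, we get $|\lambda|\le C|z|$, which proves (i).

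For every real $z$ we have $|\phi(z)|\le|z|$ and $|\phi(z)+z/2|\le z^2$. Also $\E[\one\{\hat a=a\}u(a)z]=b\bar g(a)$. Together with \eqref{eq:cancel}, these give (ii).

Let $d=u'-u$. By (i), $\sum_a(d(a)/u(a))^2\le2z^2+2\lambda^2=O(z^2)$. Coordinatewise,
\[
\frac1{u'}-\frac1u=-\frac d{u^2}+\frac{d^2}{u^2u'},\qquad
\frac1{u'^2}-\frac1{u^2}=-\frac{2d}{u^3}+\frac{d^2(u+2u')}{u^3u'^2},
\]
and both remainders are $O(z^2)$ because $u,u'\ge1$. Summing the first identity over $a$ gives $X(\pi')-X(\pi)=-\lambda-\phi(z)/u(\hat a)+O(z^2)$, which implies (iii). Summing the second, and using $\sum_a\pi(a)^{3/2}\ge|\A|^{-1/2}$, gives $\lambda=-\langle\omega,D\rangle+O(z^2)$. Therefore
\[
\pi'(a)-\pi(a)=-2\pi(a)^{3/2}\big(D(a)-\langle\omega,D\rangle\big)+O(z^2),
\]
and (iv) follows from (i) and (ii).
\end{proof}

If the increment were $b\pi(\hat a)^\alpha g$, the bound in \eqref{eq:cancel} would acquire a factor $\pi(a)^{2\alpha-1}$. Thus $1/2$ is the smallest exponent for which this bound is uniform up to the boundary of the simplex.

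\section{The Actor-Critic Algorithm}
Let $\F_n$ be the history before the $n$th action is drawn. A \emph{schedule} specifies, as $\F_n$-measurable quantities, a state $s_n$, step-sizes $b_n,c_n\in(0,1]$, and for each $y\in\S$ the time $\tau_n(y)\le n$ at which the available copy of the value of $y$ was made. Draw $a_n\sim\pi_n(s_n,\cdot)$, and observe a reward $R_n$ and a next state $s_n'$. Only the entries of $s=s_n$ are updated:
\begin{align}
&\textbf{Target and TD error:}&&Y_n=R_n+\beta v_{\tau_n(s_n')}(s_n'),\qquad g_n=Y_n-v_n(s),\nonumber\\
&\textbf{Average:}&&B_{n+1}(s)=B_n(s)+b_n,\nonumber\\
&&&m_{n+1}(s)=m_n(s)+\tfrac{b_n}{B_{n+1}(s)}\big(Y_n-m_n(s)\big),\nonumber\\
&\textbf{Critic:}&&v_{n+1}(s)=\big[\max\{v_n(s)+c_ng_n,\ m_{n+1}(s)\}\big]_s,\label{eq:alg}\\
&\textbf{Actor:}&&\text{apply \eqref{eq:step} to }\pi_n(s,\cdot)\text{ with }(\hat a,b,g)=(a_n,b_n,g_n).\nonumber
\end{align}
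Initially $B_0=1$, $\pi_0>0$ and $v_-\le m_0=v_0\le v_+$. We call the maximum with $m_{n+1}(s)$ the \emph{safeguard}. The \emph{plain} critic omits it.

Let $\S_\infty$ be the random set of states that occur infinitely often in $(s_n)$. The following are assumed to hold a.s.
\begin{description}
\item[(A2)] For each $s\in\S_\infty$, with sums over $\{n:s_n=s\}$, we have $\sum b_n=\sum c_n=\infty$ and $\sum(b_n^2+c_n^2)<\infty$.
\item[(A3)] For each $y\in\S$ we have $\tau_n(y)\to\infty$, and $y\in\S_\infty$ if $s_n'=y$ infinitely often.
\end{description}
No relation between $b_n$ and $c_n$ is imposed. One can ensure (A2) by \emph{local clocks}, that is, by using fixed sequences $b(k),c(k)$ at the $k$th update of each state. Assumption (A3) is automatic along a single trajectory ($s_{n+1}=s_n'$) without delays.

\begin{remark}[\textbf{Connection to earlier algorithms}]
The actor increment is that of \cite{ppbc}, applied to the sampled action. With our $\Gamma$ it agrees to first order with the Tsallis mirror step for bandits \cite{ab,zs}; see \cite{zhz} for last-iterate rates of the related Tsallis-INF algorithm. That a weighted average of the targets of a no-regret learner dominates every action is the idea behind V-learning \cite{jlwy}. Taking a maximum with a second value estimate to repair asynchronous policy iteration is due to Bertsekas and Yu \cite{by}, whose second estimate comes from maximizing over actions. Here no action values are stored.
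\end{remark}

\section{Convergence Analysis}
\paragraph{Main result}
Let $N_n(s,a)$ count the times $k<n$ with $(s_k,a_k)=(s,a)$.

\begin{theorem}\label{thm:main}
Under (A1)--(A3), the following hold a.s.\ for all $s\in\S_\infty$.
\begin{enumerate}
\item[(i)] $v_n(s)\to v^*(s)$. In the bounded discounted case, also $v^{\pi_n}(s)\to v^*(s)$.
\item[(ii)] If $\Delta(s,a)>0$, then
\[
B_n(s)^2\,\pi_n(s,a)\to\frac4{\Delta(s,a)^2},\qquad N_n(s,a)\sim\frac4{\Delta(s,a)^2}\sum_{k<n:\,s_k=s}B_k(s)^{-2}.
\]
\item[(iii)] Every action is taken infinitely often at $s$, and every state reachable from $s$ under some policy is in $\S_\infty$. Only finitely many actor steps are skipped at $s$.
\end{enumerate}
\end{theorem}

The proof has three steps. The first two concern a single state $s$, on the event $s\in\S_\infty$. There we drop $s$ from the notation, set $b_n=c_n=0$ when $s_n\ne s$, and take limits along the updates of $s$. Write $\E_n=\E[\,\cdot\mid\F_n]$ and
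\[
Q_n(a)=\E[Y_n\mid\F_n,a_n=a],\qquad\bar Y_n=\sum_a\pi_n(a)Q_n(a),\qquad\bar Q_n(a)=\frac1{B_n}\sum_{k<n}b_kQ_k(a).
\]
By (A1), the second moments of $Y_n$ and $g_n$ given $\F_n$ and $a_n$ are at most a constant $\sigma^2$ depending on $s$. Steps 1 and 2 use nothing else about the MDP. They rely on a standard form of the martingale convergence theorem:
\begin{description}
\item[(M)] If $\xi_n$ is $\F_{n+1}$-measurable, then $\sum\xi_n$ converges a.s.\ on $\{\sum(|\E_n\xi_n|+\E_n\xi_n^2)<\infty\}$. If $\xi_n\ge0$, it converges a.s.\ on $\{\sum\E_n\xi_n<\infty\}$.
\end{description}

\paragraph{Step 1: The actor tracks the slack}
The next lemma does not depend on how the critic is updated.
\begin{lemma}\label{lem:slack}
Almost surely, only finitely many steps are skipped, and for every $a$,
\begin{equation}\label{eq:slack}
\frac{2}{B_n\sqrt{\pi_n(a)}}=m_n-\bar Q_n(a)+o(1).
\end{equation}
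Both sides are bounded in $n$.
\end{lemma}
\begin{proof}
By Proposition \ref{prop}(i) and (M), $\sum z_n^2<\infty$. This gives the first claim.

Let $x_n=u_n(a)/B_n$, so that $x_{n+1}-x_n=(D_n(a)+\lambda_n-b_nx_n)/B_{n+1}$. Parts (i) and (ii) of the proposition yield constants $C_0,C$ such that
\[
\E_n[x_{n+1}-x_n]\le\frac{b_n}{B_{n+1}}(C_0-x_n)+\sigma^2b_n^2x_n,\qquad\E_n(x_{n+1}-x_n)^2\le Cb_n^2(1+x_n^2).
\]
Put $V_n=1+((x_n-C_0)^+)^2$. The inequality $((x+d)^+)^2\le(x^+)^2+2x^+d+d^2$ gives $\E_nV_{n+1}\le(1+C'b_n^2)V_n$. Thus $V_n/\prod_{k<n}(1+C'b_k^2)$ is a nonnegative supermartingale, and $\sup_nx_n<\infty$ a.s.

Next let $\xi_n=D_n(a)+\frac12b_n(Q_n(a)-v_n)$. By part (ii),
\[
|\E_n\xi_n|/B_{n+1}\le\sigma^2b_n^2x_n,\qquad\E_n\xi_n^2/B_{n+1}^2\le Cb_n^2x_n^2.
\]
So $\sum\xi_n/B_{n+1}$ converges by (M), and Kronecker's lemma gives $\sum_{k<n}\xi_k=o(B_n)$. Since $X$ is bounded and $\sum z_n^2<\infty$, part (iii) gives
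\[
\sum_{k<n}\lambda_k=\tfrac12\sum_{k<n}b_k(Y_k-v_k)+O(1).
\]
When \eqref{eq:dual} is summed, the terms in $v_k$ cancel and leave
\[
u_n(a)=\tfrac12\sum_{k<n}b_k\big(Y_k-Q_k(a)\big)+o(B_n).
\]
As $B_nm_n=v_0+\sum_{k<n}b_kY_k$, this is \eqref{eq:slack}.
\end{proof}

\paragraph{Step 2: Bounds on the critic}
Set $\underline q=\max_a\liminf_nQ_n(a)$ and $\overline q=\max_a\limsup_nQ_n(a)$.
\begin{lemma}\label{lem:critic}
Almost surely, all limit points of $m_n$ lie between $\underline q$ and $\overline q$, and all limit points of $v_n$ lie between $[\underline q]_s$ and $[\overline q]_s$. Only the lower bound on $v_n$ uses the safeguard.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:slack} is positive, so $\liminf m_n\ge\underline q$. The safeguard ensures $v_n\ge[m_n]_s$, which gives the lower bound on $v_n$. By (M), $\sum b_n(Y_n-\bar Y_n)$ converges. Hence
\begin{equation}\label{eq:m}
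m_n=\frac1{B_n}\sum_{k<n}b_k\bar Y_k+o(1),
\end{equation}
and $\limsup m_n\le\overline q$.

Let $q=\max\{\overline q,v_-(s)\}$ and fix $\epsilon>0$. By (M), $M_n=\sum_{k\ge n}c_k(Y_k-\bar Y_k)$ is well defined and tends to zero. At all late updates we have $|M_n|,|M_{n+1}|\le\epsilon$, $\bar Y_n\le q+\epsilon$ and $v_{n+1}\le\max\{v_n+c_ng_n,\,q+\epsilon\}$. Since
\[
v_n+c_ng_n+M_{n+1}=v_n+M_n+c_n(\bar Y_n-v_n),
\]
the sequence $e_n=(v_n+M_n-q-2\epsilon)^+$ eventually satisfies $e_{n+1}\le(1-c_n)e_n$. Thus $e_n\to0$, and $\limsup v_n\le\min\{q,v_+(s)\}=[\overline q]_s$.
\end{proof}

\paragraph{Step 3: Global optimality}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\S$ is countable, both lemmas hold a.s.\ at all $s\in\S_\infty$ together. By (A2) and Cauchy--Schwarz, $B_n(s)=O(\sqrt k)$ at the $k$th update of $s$. Lemma \ref{lem:slack} then bounds $\pi_n(s,a)$ below by a positive random multiple of $1/k$, which is not summable. By the conditional Borel--Cantelli lemma, $(s_n,a_n,s_n')=(s,a,y)$ infinitely often whenever $p(y|s,a)>0$. Then $y\in\S_\infty$ by (A3), and (iii) follows.

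Let $\underline v=\liminf v_n$ and $\overline v=\limsup v_n$, pointwise. We have $\tau_n(y)\to\infty$, and the functions $v_\pm$ are integrable. Fatou's lemma therefore gives, at each $s\in\S_\infty$,
\[
Q_{\underline v}(s,a)\le\liminf Q_n(a)\le\limsup Q_n(a)\le Q_{\overline v}(s,a).
\]
By Lemma \ref{lem:critic}, $\hat T\underline v\le\underline v\le\overline v\le\hat T\overline v$ on $\S_\infty$. The operator $\hat T$ is monotone, and by (iii) its values on $\S_\infty$ depend only on values on $\S_\infty$. Induction yields
\[
\hat T^jv_-\le\underline v\le\overline v\le\hat T^jv_+\quad\text{on }\S_\infty\text{ for all }j.
\]
The outer sequences are monotone in $j$. By dominated convergence their limits are fixed points of $\hat T$, so both equal $v^*$. Hence $v_n\to v^*$ on $\S_\infty$.

It follows that $Q_n(a)\to Q_{v^*}(s,a)$ and, by Lemma \ref{lem:critic}, that $m_n(s)\to v^*(s)$. So the right side of \eqref{eq:slack} tends to $\Delta(s,a)$, which is the first limit in (ii). The second follows from L\'evy's extension of the Borel--Cantelli lemma, which gives $N_n(s,a)\sim\sum_{k<n:\,s_k=s}\pi_k(s,a)$ when this sum diverges.

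In the bounded discounted case, let $P_\pi$ and $P_a$ be the transition kernels of a policy and of an action, and put $\Delta_\pi(y)=\sum_a\pi(y,a)\Delta(y,a)$. Then
\begin{equation}\label{eq:pd}
v^*-v^\pi=\sum_{t\ge0}\beta^tP_\pi^t\Delta_\pi .
\end{equation}
For $\pi=\pi_n$, the $t$th term at $s$ is $O(\beta^t)$ uniformly in $n$. It is also at most $(\sum_aP_a)^t\Delta_{\pi_n}(s)$, which tends to zero by (ii), (iii) and bounded convergence. This completes (i).
\end{proof}

\begin{remark}[\textbf{Rate}]\label{rem:rate}
With local clocks and $b(k)=(k\log^{1+\epsilon}(k+2))^{-1/2}$, after $k$ updates of $s$ we have
\[
\pi_n(s,a)\sim\frac{\log^{1+\epsilon}k}{\Delta(s,a)^2\,k},\qquad N_n(s,a)\sim\frac{\log^{2+\epsilon}k}{(2+\epsilon)\Delta(s,a)^2}.
\]
In every finite discounted MDP with bounded rewards, a trajectory of length $n$ thus contains $O(\log^{2+\epsilon}n)$ suboptimal actions a.s. Any higher power of $1/k$ would make the probabilities summable, so that the action would be tried only finitely often.
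\end{remark}

\paragraph{When is the safeguard needed?}
The next two results concern the plain critic in the bounded discounted case, and are proved in the appendix. In both, $b(\cdot)$ and $c(\cdot)$ are deterministic sequences in $(0,1]$ that are square-summable but not summable. The first result has the hypotheses of \cite{ppbc}, with monotone step-sizes.

\begin{theorem}\label{thm:irr}
Let $\S$ be finite, with no terminal state, and let every stationary policy induce an irreducible chain. Run the plain critic along one trajectory without delays, with nonincreasing $b_n=b(n)$ and $c_n=c(n)$ such that $b(n)=o(c(n))$. Then $\S_\infty=\S$ and the conclusions of Theorem \ref{thm:main} hold. If some gap is positive, then a.s.
\[
\|v^*-v^{\pi_n}\|_\infty=\Theta\Big(\big(\textstyle\sum_{k<n}b(k)\big)^{-2}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
Run the plain critic with local clocks, and suppose that the limit
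\[
\theta=\lim_{k\to\infty}\frac{c(k)\,(b(1)+\dots+b(k))}{b(k)}
\]
exists in $(0,\infty]$.
\begin{enumerate}
\item[(i)] If $\theta\le1$, the conclusions of Theorem \ref{thm:main} hold for every bounded discounted MDP and every schedule satisfying (A3).
\item[(ii)] If $\theta>1$, there are a six-state deterministic MDP and an initial critic with the following property. For each $\delta>0$, some schedule without delays updates every state infinitely often and yet, with probability at least $1-\delta$, $v_n$ fails to converge and $\limsup_n\pi_n(s,a)=1$ for a pair with $\Delta(s,a)>0$.
\end{enumerate}
\end{theorem}
The condition $b=o(c)$ implies $\theta=\infty$. So the usual time-scale separation does not by itself protect against asynchrony.

\section{Extension to function approximation}
Steps 1 and 2 do not use the Markov property, so they apply to indicator features. Let $f$ map a Borel state space measurably onto a finite set of cells. Run \eqref{eq:alg} on the cells, without delays, with $s_n=f(x_n)$ for an arbitrary $\F_n$-measurable underlying state $x_n$. The bounds below have the form known for aggregated value iteration \cite{tvr}. They need no stationary distribution.

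\begin{theorem}
In the bounded discounted case, suppose that every cell is updated infinitely often and that (A2) holds. If $|Q_{v^*}(x,a)-q(f(x),a)|\le\epsilon$ for some table $q$ and all $x,a$, then a.s.
\[
\limsup_n\|v_n\circ f-v^*\|_\infty\le\frac{2\epsilon}{1-\beta},\qquad\limsup_n\|v^*-v^{\pi_n}\|_\infty\le\frac{4\epsilon}{(1-\beta)^2}.
\]
\end{theorem}
\begin{proof}
Let $\eta$ be the first limit superior. At updates of cell $s$ we have $|Q_n(a)-q(s,a)|\le\beta\eta+\epsilon+o(1)$. Lemma \ref{lem:critic} and $|v^*(x)-\max_aq(f(x),a)|\le\epsilon$ give $\eta\le\beta\eta+2\epsilon$, which is the first bound.

If $q(s,a')-q(s,a)>2(\beta\eta+\epsilon)$ for some $a'$, subtracting \eqref{eq:slack} for the two actions shows that $\pi_n(s,a)\to0$. Every other action has gap at most $2\beta\eta+4\epsilon\le4\epsilon/(1-\beta)$ throughout the cell. Now apply \eqref{eq:pd}.
\end{proof}

\section{Application to Network Routing}\label{sec:routing}
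Shortest-path routing, the application in \cite{ppbc}, has an absorbing destination and so is not irreducible. Theorem \ref{thm:main} covers it, even without discounting.

Take a finite network in which every node can reach the destination. The actions at a node are its outgoing links; our proofs are unchanged when the action set depends on the state. The reward is minus the traversal time, drawn afresh at each use, with positive mean and finite variance. Let $\beta=1$, $v_+=0$ and $v_-=-H$, where $H$ bounds the optimal expected travel times. On functions $v\le0$, $\hat T$ is the Bellman operator of the same problem with an extra option to quit at cost $H$. A finite shortest-path problem has a unique Bellman fixed point if some policy terminates and every non-terminating policy has infinite cost from some state \cite{bt}. Hence (A1) holds.

Let each node use its own clock and update whenever it forwards a packet. Packets may enter anywhere and be served in any order. Assumption (A3) holds if every packet received is eventually forwarded and old copies of neighbours' values are eventually replaced. Every node that handles infinitely many packets then learns its optimal travel time. With the step-sizes of Remark \ref{rem:rate}, it misroutes $O(\log^{2+\epsilon}k)$ of its first $k$ packets a.s.

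\section{Conclusions}
The square-root actor records the slack in the averaged Bellman inequalities. This identity yields exploration, global convergence under total asynchrony and the exact rate \eqref{eq:law}. Our results do not bound the time needed to reach the asymptotic regime. The schedule in Theorem \ref{thm:sharp}(ii) is adversarial, and we leave open whether the same failure can occur along a single trajectory.

\appendix
\section*{Appendix}
\section{Proof of Theorem \ref{thm:irr}}
\paragraph{Visits.}
Fix $s$. Starting from $\{s\}$, repeatedly add every state at which all actions enter the current set with positive probability. This exhausts $\S$, since otherwise some policy would never leave the complement. So each block of $\ell=|\S|$ consecutive times contains a visit to $s$ with conditional probability at least some $p_0>0$.

Let $\chi_k$ indicate a visit during $[k\ell,(k+1)\ell)$, and let $\gamma$ be $b$ or $c$. By (M), the series $\sum_k\gamma((k+1)\ell)(\chi_k-\E_{k\ell}\chi_k)$ converges. Since $\gamma$ is nonincreasing, with $\mu=p_0/\ell$ we get
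\begin{equation}\label{eq:visits}
\sum_{n=i}^{j-1}\gamma(n)\one\{s_n=s\}\ge\mu\sum_{n=i}^{j-1}\gamma(n)-o(1).
\end{equation}
Here and below, $o(1)$ is a.s.\ as $i\to\infty$, uniformly in $j>i$. Thus $\S_\infty=\S$, (A2) holds, and $B_n(s)=\Theta(\sum_{k<n}b(k))$. Proposition \ref{prop}(i), (iv) and (M) also give
\begin{equation}\label{eq:move}
\|\pi_j-\pi_i\|\le C\sum_{n=i}^{j-1}b(n)+o(1).
\end{equation}

\paragraph{Critic.}
Fix $t>0$. For large $n$, choose $i$ with $\sum_{k=i}^{n-1}c(k)\in[t,t+1]$. By \eqref{eq:move} and $b=o(c)$, we have $\pi_k=\pi_i+o(1)$ on $[i,n]$. Put
\[
e_k(s)=v_k(s)-v^{\pi_i}(s)-\sum_{l=i}^{k-1}c(l)\one\{s_l=s\}(Y_l-\bar Y_l).
\]
The last sum is $o(1)$ by (M). Only coordinate $s_k$ changes at time $k$, and for some $\eta=o(1)$,
\[
|e_{k+1}(s_k)|\le(1-c(k))|e_k(s_k)|+c(k)\big(\beta\|e_k\|_\infty+(1-\beta)\eta\big).
\]
Hence $(\|e_k\|_\infty-\eta)^+$ is nonincreasing. It shrinks by the factor $\beta+(1-\beta)\exp(-1)$ over any stretch in which every state receives total step-size at least one. By \eqref{eq:visits}, $[i,n)$ contains at least $\lfloor t/(2/\mu+1)\rfloor$ disjoint such stretches. Letting $n\to\infty$ and then $t\to\infty$ proves $v_n-v^{\pi_n}\to0$.

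\paragraph{Actor.}
Let $F(\pi)=\sum_yv^\pi(y)$ and $Q^\pi=Q_{v^\pi}$. The function $F$ is smooth, and its derivative in $\pi(s,a)$ is $d^\pi(s)Q^\pi(s,a)$, where $d^\pi(s)=\sum_y(I-\beta P_\pi)^{-1}(y,s)\ge1$. With $\omega$ formed from $\pi(s,\cdot)$, define the continuous function
\[
G(\pi,s)=\sum_a\pi(s,a)^{3/2}\big(Q^\pi(s,a)-\langle\omega,Q^\pi(s,\cdot)\rangle\big)^2.
\]
Taylor expansion, Proposition \ref{prop}(i), (iv), the critic estimate and (M) give
\[
F(\pi_j)-F(\pi_i)\ge\sum_{n=i}^{j-1}b(n)G(\pi_n,s_n)-o(1)\Big(1+\sum_{n=i}^{j-1}b(n)\Big).
\]
Call $[i,j]$ a $t$-window if $j$ is the first index with $\sum_{n=i}^{j-1}b(n)\ge t$. Combining the last display with \eqref{eq:visits} and \eqref{eq:move} proves the following.
\begin{description}
\item[$(*)$] Let $K$ be a compact set of policies on which $\max_sG(\pi,s)>0$. For every small $t>0$, $F$ gains a fixed positive amount over each sufficiently late $t$-window that starts in $K$.
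\end{description}
If $G(\pi,\cdot)=0$, all actions used by $\pi$ at a state have the same $Q^\pi$. Then $v^\pi$ belongs to the finite set $\mathcal V$ of values of deterministic policies.

Suppose $F(\pi_n)$ does not converge. Choose an interval $[x,x']$ strictly between its lower and upper limits that contains no value of $F$ at a deterministic policy. Apply $(*)$ to $K=F^{-1}[x,x']$, with $t$ so small that $F$ varies by less than $(x'-x)/3$ on late windows. Lay windows end to end from a late time at which $F>x'$. By induction, $F\ge x'-(x'-x)/3$ at the start of each window. So $F>x$ from then on, a contradiction.

Thus $F(\pi_n)$ converges, and $(*)$ forces $G(\pi,\cdot)=0$ at every limit point $\pi$ of $(\pi_n)$. The sequence $v^{\pi_n}$ has vanishing increments and all its limit points in $\mathcal V$, so it converges to some $v_\infty\le v^*$.

\paragraph{Optimality.}
We now have $v_n\to v_\infty$ and $\bar Y_n=v_\infty(s_n)+o(1)$, so $m_n\to v_\infty$ by \eqref{eq:m}. Positivity of the left side of \eqref{eq:slack} gives $Tv_\infty\le v_\infty$, and hence $v_\infty=v^*$. The other conclusions follow as in Step 3. The value gap follows from \eqref{eq:pd} and the order of $B_n(s)$.\qed

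\section{Proof of Theorem \ref{thm:sharp}}
\paragraph{Part (i).}
Use the single-state notation of Steps 1 and 2. By Lemma \ref{lem:critic}, it suffices to show $\liminf v_n\ge\liminf m_n$. Put $\alpha_n=\theta b_n/B_{n+1}\le1$, so that $\alpha_n\sim c_n$ along the updates. Define
\[
w_0=m_0,\qquad w_{n+1}=w_n+\alpha_n(m_n-w_n),\qquad\tilde v_n=\theta m_n+(1-\theta)w_n.
\]
Since $\sum\alpha_n=\infty$, we have $\liminf w_n\ge\liminf m_n$. As $\theta\le1$, the same bound holds for $\tilde v_n$. Substitution shows that $\tilde v_{n+1}=\tilde v_n+\alpha_n(Y_n-\tilde v_n)$, whence
\[
v_{n+1}-\tilde v_{n+1}=(1-c_n)(v_n-\tilde v_n)+(c_n-\alpha_n)(Y_n-\tilde v_n).
\]
The last term is $o(c_n)$, so $v_n-\tilde v_n\to0$.

\paragraph{Part (ii).}
The construction passes an underestimate around a ring, in the spirit of \cite{wb}. Choose $\theta'\in(1,\theta)$ and $t\in(2^{1/\theta'},2)$. Let $\beta=1-\epsilon$, with $\epsilon$ small in terms of $\theta'$ and $t$. The symbol $\approx$ means equality up to an absolute constant times $\epsilon$.

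There are three hubs $i\in\mathbb Z_3$ and three relays $i'$. At hub $i$, action $0$ leads to hub $i-1$ and action $1$ leads to relay $i'$, both with reward zero. Both actions at $i'$ lead to $i$ with reward $-2$. So $v^*(i)=0$ and $\Delta(i,1)=2\beta$. Start with value $-3$ at hub $0$ and zero elsewhere. All estimates stay nonpositive.

Suppose that from some time on a single state is updated. Its means $Q(a)$ are then constant. Since $\min_au(a)\le\sqrt2$, Lemma \ref{lem:slack} gives $2u(a)/B\to\max Q-Q(a)$. So $\bar Y_n\to\max Q$, and by (M) the plain critic also tends to $\max Q$. This shows that stages 1, 2, 3 and 5 below end a.s. Stage 4 ends because $\sum b(k)=\infty$.

Round $j\ge1$ begins with $v(i-1)\in[-3-\epsilon,-3]$ and $v(i),v(i+1)\in[-\epsilon,0]$, where $i=j\bmod3$. Write $W=u(0)-u(1)$ at hub $i$. Each stage makes at least one update.
\begin{enumerate}
\item Update $i'$ until its value is within $\epsilon$ of its target. At hub $i$, now $Q(0)\approx-3$ and $Q(1)\approx-2$.
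\item Update $i$ until $|v(i)-Q(1)|\le\epsilon$, $|2W/B-(Q(1)-Q(0))|\le\epsilon$, and its clock exceeds a number $k_j\ge j$ chosen below. Call the final value of $B(i)$ by the name $B^\circ$. Then $v(i)\approx-2$ and $2W/B^\circ\approx1$.
\item Update $i'$ until its value is again within $\epsilon$ of its target. At hub $i$, now $Q(1)\approx-4$.
\item Update $i$ until $v(i)\le-3$ or $B(i)\ge tB^\circ$. The round \emph{fails} if $v(i)>-3$ at that moment.
\item Update $i-1$ until $v(i-1)\ge-\epsilon$. Its action $0$ has mean $\beta v(i+1)>-\epsilon$, so this happens.
\end{enumerate}
After a failure the schedule cycles through all states forever. Either way, every state is updated infinitely often. For large $k_j$, each critic step in stage 4 has size at most $\epsilon$, so a successful round sets up the next one.

It remains to bound the probability of failure. By Proposition \ref{prop}(ii), an increment of $W$ in stage 4 has conditional mean $\frac b2(Q(1)-Q(0))+O(b^2\max u)$ and second moment $O(b^2\max u^2)$. Stop when $W$ first deviates by more than $\epsilon B^\circ$ from the path given by the leading term. Until then, $\max u\le|W|+\sqrt2=O(B^\circ)$.

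Apply Doob's inequality to the stopped process and to the partial sums of $c_n(Y_n-\bar Y_n)$ in this stage. Outside an event of conditional probability at most $C_\epsilon\sum_{k\ge k_j}(b(k)^2+c(k)^2)$, the stopping does not occur and those partial sums stay within $\epsilon$ of zero. Choose $k_j$ to make this probability at most $\delta2^{-j}$.

Off that event, $2W\ge(2-t-O(\epsilon))B^\circ$ at every update of stage 4. For large $k_j$ this gives $\pi(i,0)\le W^{-2}\le\epsilon$, and so $\bar Y_n\approx-4$. For large $k_j$, Bernoulli's inequality also gives
\[
1-c_n\le1-\theta'b_n/B_{n+1}\le(B_n/B_{n+1})^{\theta'}.
\]
Subtracting the noise sum and unrolling the critic recursion, we obtain
\[
v(i)\le-4+2\,(B^\circ/B(i))^{\theta'}+O(\epsilon).
\]
Since $2t^{-\theta'}<1$ and $\epsilon$ is small, this is below $-3$ when $B(i)\ge tB^\circ$. So the round succeeds.

With probability at least $1-\delta$, all rounds succeed. Each hub value then lies at or below $-3$, and at or above $-\epsilon$, infinitely often. Moreover $\pi(i,1)\to1$ along the ends of stage 2.\qed

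\end{document}
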